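\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}
\newcommand{\ex}{\operatorname{E}}

\title{A Short Proof and a Correction of the Convergence Theorem\\
for Stochastic 2nd-order Methods on Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic natural gradient descent is often modeled, near an optimum, as a
preconditioned stochastic gradient method acting on a convex quadratic. The main
theorem of \citet{martens} bounds the expected objective of this method from
above and below at every iteration. We give a one-page proof that uses a change
of basis and induction on a scalar recursion. The proof also shows that one of
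the theorem's four inequalities is false as printed when the preconditioned
Hessian has an eigenvalue in a short interval just above $1$. We determine this
interval exactly. Outside it we obtain the printed inequality with a smaller
constant, and inside it we obtain the best constant possible. The other three
inequalities, and the companion theorem on iterate averaging, are proved as
printed.
\end{abstract}

\noindent\textbf{Keywords:} stochastic approximation, preconditioning, natural
gradient, finite-time bounds, iterate averaging

\section{Introduction and Overview}

How much does a curvature matrix help when gradients are noisy? In his study of
the natural gradient method, \citet{martens} answered this question for convex
quadratics. His main convergence result (Theorem 5 there) consists of four
inequalities: upper and lower bounds on the expected objective for a constant
step-size, and the same for the step-size $1/(k+a+1)$. They identify the leading
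constant and also control the lower-order terms, which matter when the number of
iterations is limited. We describe the model in \textbf{Section \ref{sec:model}}.

The original proof follows the whole covariance matrix of the iterates. It
passes through more than a dozen auxiliary statements, on operators acting on
matrices, Kronecker products, Lyapunov equations, trace inequalities, harmonic
numbers and sums of products. As we explain in
\textbf{Section \ref{sec:printed}}, the last of these estimates needs a
hypothesis that the theorem does not make.

In \textbf{Section \ref{sec:main}} we state the theorem with a corrected
constant, and say exactly when the printed constant is valid. The proof, in
\textbf{Appendix \ref{app:main}}, uses none of those auxiliary statements. In a
suitable basis the objective depends only on the second moments of the individual
coordinates, and each of these obeys its own scalar recursion, however the noise
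is correlated across coordinates. For a constant step-size this recursion is
geometric. For the decaying step-size we check that the desired bound survives
one step, so that no sum of products has to be estimated.
\textbf{Section \ref{sec:avg}} treats iterate averaging in the same basis.

\section*{Table of Notation}

\begin{center}
\begin{tabular}{|l|l|}
\hline
Notation & Description\\
\hline
$h$, $\theta^*$, $H$ & quadratic objective, its minimizer, its Hessian\\
$B$, $\alpha_k$ & curvature matrix, step-size at iteration $k$\\
$\xi_k$, $\Sigma_g$ & gradient noise, its covariance\\
$M$, $U$ & $B^{-1}H$ and $B^{-1}\Sigma_g B^{-1}$\\
$\lambda_1\ge\dots\ge\lambda_n=b$ & eigenvalues of $M$\\
$\nu(a)$ & $(a+2)^3/(a(a+1)^2)$\\
$\rho_k$ & $((a+1)/(k+a))^{2b}$\\
\hline
\end{tabular}
\end{center}

\section{Stochastic 2nd-order Optimization of a Quadratic}
\label{sec:model}

Let $H$ and $B$ be symmetric positive definite $n\times n$ matrices, and let
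$h(\theta)=\frac12(\theta-\theta^*)^\top H(\theta-\theta^*)$, so that
$h(\theta^*)=0$. From a fixed $\theta_0$ we run
\begin{equation}
\label{eqn:iter}
\theta_{k+1}=\theta_k-\alpha_kB^{-1}\big(\nabla h(\theta_k)+\xi_k\big).
\end{equation}
We assume that the $\xi_k$ have mean zero and covariance $\Sigma_g$, and that
$\ex[\xi_j\xi_k^\top]=0$ for $j\ne k$. This covers Martens's setting, in which
each stochastic gradient is unbiased given the past and has constant covariance.

The matrix $M=B^{-1}H$ is similar to $H^{1/2}B^{-1}H^{1/2}$. It is therefore
diagonalizable with positive eigenvalues, and $f(M)$ is defined for every real
function $f$ on its spectrum. The noise enters the bounds through
\[
S_\alpha=\frac{\alpha}{4}\tr\Big(\big(B-\tfrac{\alpha}{2}H\big)^{-1}\Sigma_g\Big)
\qquad\text{and}\qquad
N[f]=\frac14\tr\Big(\big(B^{-1}-\tfrac12H^{-1}\big)^{-1}f(M)\,U\Big).
\]
We use the first when $\alpha\lambda_1\le1$ and the second when $b>1/2$, and we
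abbreviate $N[1]$ to $N$.

\section{Convergence Speed}

\subsection{Martens's Upper Bound}
\label{sec:printed}

The delicate part of Martens's theorem is the upper bound for
$\alpha_k=1/(k+a+1)$. For $a\ge1$, $b>1/2$ and $\lambda_1\le a+1$, it asserts that
\begin{equation}
\label{eqn:printed}
\begin{split}
\ex[h(\theta_k)]\le{}&\frac{N}{k+a}+\rho_k\,h(\theta_0)\\
&+\frac{\nu(a)\,k}{4(k+a)^3}
\tr\Big(\big(B^{-1}-\tfrac12H^{-1}\big)^{-1}(I-M)U(I-M)^\top\Big).
\end{split}
\end{equation}
Its proof relies on the final proposition of Appendix D of \citet{martens}. The
last step there replaces $m^{2b-3}$ by $(k+a)^{2b-3}$ for numbers $0<m\le k+a$,
which requires $b\ge3/2$. For smaller $b$ the conclusion itself can fail. Whether
it does is decided by the open interval
\[
W_a=\Big(1,\;1+\frac{1}{2\nu(a)}\Big).
\]

\subsection{The Convergence Theorem with a Corrected Constant}
\label{sec:main}

Define $K(\lambda)=0$ for $\lambda\le1$, and
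\[
K(\lambda)=\max\Big\{\Big(1+\frac1a\Big)(\lambda-1)^2,\ \frac{\lambda-1}{2}\Big\}
\qquad\text{for }\lambda>1 .
\]

\begin{theorem}
\label{thm:main}
The following hold for all $k\ge0$.

\smallskip\noindent
(a) Let $\alpha_k=\alpha>0$ with $\alpha\lambda_1\le1$, and put
$q_i=1-\alpha\lambda_i$. Then
\[
(1-q_n^{2k})\,S_\alpha+q_1^{2k}\,h(\theta_0)
\;\le\;\ex[h(\theta_k)]\;\le\;
(1-q_1^{2k})\,S_\alpha+q_n^{2k}\,h(\theta_0).
\]

\noindent
(b) Let $\alpha_k=1/(k+a+1)$ for a real $a\ge1$, with $b>1/2$ and
$\lambda_1\le a+1$. Then
\begin{equation}
\label{eqn:main}
\frac{N}{k+a}-\frac{\rho_k N}{a}
\;\le\;\ex[h(\theta_k)]\;\le\;
\frac{N}{k+a}+\frac{k\,N[K]}{(k+a)^3}+\rho_k\,h(\theta_0).
\end{equation}
If $M$ has no eigenvalue in $W_a$, this upper bound implies
eqn.~\ref{eqn:printed}.
\end{theorem}

Part (a) and the lower bound in part (b) are exactly Martens's statements. The
next result, proved in Appendix \ref{app:sharp}, shows that the exception made
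for $W_a$ is unavoidable and that $K$ is optimal there. It plays no part in the
proof of Theorem \ref{thm:main}.

\begin{proposition}
\label{prop:sharp}
Fix $H$, $B$ and $a$ as in Theorem \ref{thm:main}(b). Suppose the upper bound in
eqn.~\ref{eqn:main} holds, with a function $f$ in place of $K$, for all
$\Sigma_g$, $\theta_0$ and $k$. Then $f(\lambda_i)\ge(\lambda_i-1)/2$ whenever
$\lambda_i>1$. Consequently, eqn.~\ref{eqn:printed} holds for all $\Sigma_g$,
$\theta_0$ and $k$ if and only if $M$ has no eigenvalue in $W_a$.

For example, with $n=1$, $B=\Sigma_g=1$, $H=5/4$, $a=10$ and
$\theta_0=\theta^*$, eqn.~\ref{eqn:printed} fails for every $k\ge10^6$.
\end{proposition}

\subsubsection{Some Consequences of Theorem \ref{thm:main}}

The correction concerns only the coefficient of a term of order $1/k^2$. In
particular $k\ex[h(\theta_k)]\to N$, and Martens's comparison of 1st and
2nd-order methods through this limit stands. When $B=H$ we have $N[K]=0$, and we
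recover his bound
\[
\ex[h(\theta_k)]\le\frac{\tr(H^{-1}\Sigma_g)}{2(k+a)}
+\Big(\frac{a+1}{k+a}\Big)^2h(\theta_0).
\]
For general $B$, the estimate in eqn.~\ref{eqn:ylec} of the proof also gives
\[
\ex[h(\theta_k)]\le\Big(1+\frac{\lambda_1-1}{k+a}\Big)\frac{N}{k+a}
+\rho_k\,h(\theta_0).
\]
So the noise never contributes more than $2N/(k+a)$, however ill-conditioned $M$
may be.

\subsubsection{Related Results}

Working coordinate by coordinate in an eigenbasis is standard
\citep[e.g.][]{flammarion}, and Martens remarks that one of $H$, $B$ and
$\Sigma_g$ can be normalized to the identity. \citet{zhang} derive the scalar
formula in our eqn.~\ref{eqn:geom} for a constant step-size, assuming that the
Hessian and the noise covariance are diagonal together. Our proof of part (a) is
their calculation, with the observation that this assumption is not needed.

The analysis of $1/k$ step-sizes through scalar recursions goes back to
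\citet{chung}, and induction against a comparison sequence is a familiar way to
handle them; see \citet{jiang} for a general version. \citet{bordes} bracket the
leading constant $N$ using the extreme eigenvalues of $M$. \citet{chen} allow
Markovian noise and, under the analogue of $b>1$, identify the $1/k^2$ term of
the covariance asymptotically. Proposition \ref{prop:sharp} rests on an elementary
one-sided version of such an expansion. These works do not state the finite-time
bounds of part (b), and we know of no proof of them other than Martens's.

The idea of subtracting the leading term and following the remainder is used by
\citet[Appendix B.2]{martens}. Our eqn.~\ref{eqn:y}, which we derive directly, is
a rescaled scalar form of his matrix recursion. What we add is the one-step
estimate in eqn.~\ref{eqn:step}. It replaces the summation of that recursion and
yields the correct constant.

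\subsection{A Short Analysis of Averaging}
\label{sec:avg}

The same basis gives Martens's theorem on averaging (Theorem 6 there) in a few
lines, which appear in Appendix \ref{app:avg}.

\begin{theorem}
\label{thm:avg}
Let $\alpha_k=\alpha>0$ with $\alpha\lambda_1\le1$. Put
$\bar\theta_k=\frac{1}{k+1}\sum_{m=0}^k\theta_m$ and $\delta=\theta_0-\theta^*$.
Then
\[
\ex[h(\bar\theta_k)]\le
\min\Big\{\frac{\tr(H^{-1}\Sigma_g)}{2(k+1)},\ S_\alpha\Big\}
+\min\Big\{\frac{\|H^{-1/2}B\delta\|^2}{2(k+1)^2\alpha^2},\
\frac{\|B^{1/2}\delta\|^2}{2(k+1)\alpha},\ h(\theta_0)\Big\}.
\]
\end{theorem}

\subsubsection{Related Results}

Martens obtains this bound by summing the covariances between all pairs of
iterates. We instead write the average as a linear function of the noise. That
technique comes from \citet{polyak}, and gives closely related bounds in
\citet[Lemma 2]{bach} and \citet[Lemma 1]{dieuleveut}. We claim no novelty for it.

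\section{Conclusions and Open Questions}

Martens's bounds on the expected objective follow from a scalar recursion. One
lower-order constant has to be increased on the interval $W_a$, and with this
change the theorem holds under its original hypotheses. Two questions remain.
\begin{itemize}
\item Proposition \ref{prop:sharp} shows that $K(\lambda)$ is optimal for
$1<\lambda\le1+a/(2a+2)$. What is the smallest valid coefficient for larger
$\lambda$?
\item If the noise covariance depends on $\theta$, the scalar recursions become
coupled. Can an equally short induction still give two-sided bounds with the
exact leading constant?
\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Choose an orthogonal $Q$ with
$Q^\top H^{1/2}B^{-1}H^{1/2}Q=\diag(\lambda_1,\dots,\lambda_n)$, and pass to the
variable $T(\theta-\theta^*)$, where $T=Q^\top H^{1/2}$. This replaces each
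$X\in\{H,B,\Sigma_g\}$ by $T^{-\top}XT^{-1}$, $M$ by $TMT^{-1}$, and $U$ by
$TUT^\top$. It preserves the form of eqn.~\ref{eqn:iter} and every quantity in
the bounds above. We may therefore assume that
\[
\theta^*=0,\qquad H=I,\qquad M=B^{-1}=\diag(\lambda_1,\dots,\lambda_n).
\]
The matrix $\Sigma_g$ need not be diagonal, but only its diagonal entries
$\sigma_i^2$ appear in the traces:
\begin{equation}
\label{eqn:sums}
S_\alpha=\sum_i r_i,\quad r_i=\frac{\alpha\lambda_i\sigma_i^2}{2(2-\alpha\lambda_i)},
\qquad\quad
N[f]=\sum_i s_if(\lambda_i),\quad s_i=\frac{\lambda_i^2\sigma_i^2}{2(2\lambda_i-1)}.
\end{equation}
Likewise, the last term of eqn.~\ref{eqn:printed} equals
$k(k+a)^{-3}\sum_is_i\,\nu(a)(\lambda_i-1)^2$.

Fix a coordinate $i$ and drop it from the notation. Let $x_k=[\theta_k]_i$,
$\eta_k=[\xi_k]_i$ and $e_k=\frac12\ex[x_k^2]$, so that $\ex[h(\theta_k)]$ is the
sum of the $e_k$ over all coordinates. We have
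$x_{k+1}=(1-\alpha_k\lambda)x_k-\alpha_k\lambda\eta_k$. Since $x_k$ is an affine
function of earlier noise, $\ex[x_k\eta_k]=0$, and so
\begin{equation}
\label{eqn:rec}
e_{k+1}=(1-\alpha_k\lambda)^2e_k+\tfrac12\alpha_k^2\lambda^2\sigma^2 .
\end{equation}

\subsection{The Constant Step-size Case}

The recursion in eqn.~\ref{eqn:rec} has fixed point $r$. With
$q=1-\alpha\lambda$ it follows that
\begin{equation}
\label{eqn:geom}
e_k=(1-q^{2k})\,r+q^{2k}e_0 .
\end{equation}
Using $0\le q_1\le q\le q_n$ and summing over the coordinates proves (a).

\subsection{The Decaying Step-size Case}

Write $t=k+a$ and $c=\lambda-1\in(-\frac12,a]$. Then eqn.~\ref{eqn:rec} reads
$(t+1)^2e_{k+1}=(t-c)^2e_k+(2c+1)s$. Because $(t-c)^2/t+2c+1=t+1+c^2/t$, its
solution is
\begin{equation}
\label{eqn:split}
e_k=p_ke_0+s\Big(\frac1t+\frac{y_k}{t^2}\Big),
\end{equation}
where $p_k=\prod_{j<k}(1-\alpha_j\lambda)^2$ and
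\begin{equation}
\label{eqn:y}
y_0=-a,\qquad y_{k+1}=\Big(1-\frac ct\Big)^2y_k+\frac{c^2}{t}.
\end{equation}
We have $0\le p_k\le\rho_k$, since $0\le1-\alpha_j\lambda\le\exp(-\alpha_jb)$ and
$\sum_{j<k}\alpha_j\ge\int_{a+1}^{t+1}du/u\ge\log\frac{t}{a+1}$.

\paragraph{Lower bound.}
Dropping $c^2/t$ from eqn.~\ref{eqn:y} gives
$y_{k+1}/(t+1)^2\ge(1-\alpha_k\lambda)^2\,y_k/t^2$. Hence $y_k/t^2\ge-p_k/a$, and
$e_k\ge s/t-\rho_ks/a$.

\paragraph{Upper bound.}
We claim that $y_k\le Kk/t$, where $K=K(\lambda)$. First, $y_0\le c$ and
$(1-c/t)^2c+c^2/t=c-(c^2/t)(1-c/t)\le c$, so by induction
\begin{equation}
\label{eqn:ylec}
y_k\le c .
\end{equation}
This settles the claim for $c\le0$. For $c>0$, put
$d=\min\{c,\frac{a}{2(a+1)}\}$, so that $c^2=2dK$ and $0<d\le c\le t$. The claim
holds for $k=0$. If it holds for $k$, then
\begin{equation}
\label{eqn:step}
\begin{aligned}
\frac{y_{k+1}}{K}
&\le\Big(1-\frac dt\Big)^2\frac kt+\frac{2d}{t}
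=\frac kt+\frac{2d}{t^2}\Big(a+\frac{dk}{2t}\Big)\\
&\le\frac kt+\frac{a}{(a+1)t^2}\Big(a+\frac{k}{t+1}\Big)
=\frac kt+\frac{a}{t(t+1)}
=\frac{k+1}{t+1}.
\end{aligned}
\end{equation}
The second inequality uses $2d\le a/(a+1)$ and $d\le1\le t$, and the equalities
use only $t=k+a$. This proves the claim, and so
$e_k\le s/t+sKk/t^3+\rho_ke_0$.

\medskip
Summing the two bounds on $e_k$ over the coordinates gives eqn.~\ref{eqn:main}.
Finally, $\nu(a)>1+1/a$, and $c/2\le\nu(a)c^2$ when $c\ge1/(2\nu(a))$. Thus
$K(\lambda)\le\nu(a)(\lambda-1)^2$ for $\lambda\notin W_a$, which gives the last
assertion of (b). \qed

\section{Proof of Proposition \ref{prop:sharp}}
\label{app:sharp}

We keep the notation of Appendix \ref{app:main}. Pick a coordinate with
$c=\lambda-1>0$. Take $\theta_0=\theta^*$, and let the noise be nonzero in this
coordinate only. By eqn.~\ref{eqn:sums} and eqn.~\ref{eqn:split}, the assumed
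bound then says that $y_k\le f(\lambda)k/t$ for all $k$.

Since $(1-c/t)^2\frac c2+\frac{c^2}{t}=\frac c2+\frac{c^3}{2t^2}\ge\frac c2$,
eqn.~\ref{eqn:y} gives $y_{k+1}-\frac c2\ge(1-c/t)^2(y_k-\frac c2)$. Also
$\prod_{j<k}(1-\frac{c}{j+a})^2\le\exp(-2c\int_a^tdu/u)$, because $c\le a$.
Therefore
\begin{equation}
\label{eqn:ylow}
y_k\ge\frac c2-\Big(a+\frac c2\Big)\Big(\frac at\Big)^{2c}.
\end{equation}
Letting $k\to\infty$ yields $f(\lambda)\ge c/2$.

The bound in eqn.~\ref{eqn:printed} is the case
$f(\lambda)=\nu(a)(\lambda-1)^2$. On $W_a$ this is strictly less than
$(\lambda-1)/2=K(\lambda)$. Together with Theorem \ref{thm:main}(b), this proves
the stated equivalence.

In the example, $c=1/4$ and $\nu(10)c^2=108/1210<0.09$. For $k\ge10^6$,
eqn.~\ref{eqn:ylow} gives $y_k\ge\frac18-\frac{81}{8}\cdot10^{-5/2}>0.092$, so
eqn.~\ref{eqn:printed} fails. \qed

\section{Proof of Theorem \ref{thm:avg}}
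\label{app:avg}

In the notation of Appendix \ref{app:main}, $x_{m+1}=qx_m-(1-q)\eta_m$ with
$0\le q<1$. Unrolling this and summing over $m$ gives
\[
(k+1)\,\bar x_k=x_0\sum_{m=0}^kq^m-\sum_{j=0}^{k-1}(1-q^{k-j})\,\eta_j .
\]
The $\eta_j$ are uncorrelated and their coefficients lie in $[0,1]$, so
$\var(\bar x_k)\le\sigma^2/(k+1)$. By convexity of the variance, and
eqn.~\ref{eqn:geom} with $e_0=0$, we also have
$\var(\bar x_k)\le\max_m\var(x_m)\le2r$.

For the mean, $\sum_{m=0}^kq^m\le\min\{k+1,1/(\alpha\lambda)\}$, and hence
\[
(\ex[\bar x_k])^2\le\frac{x_0^2}{((k+1)\alpha\lambda)^{\ell}}
\qquad\text{for }\ell=0,1,2 .
\]
Now sum $\frac12\ex[\bar x_k^2]=\frac12\var(\bar x_k)+\frac12(\ex[\bar x_k])^2$
over the coordinates. The sums of $\sigma^2$ and $r$ are $\tr(H^{-1}\Sigma_g)$
and $S_\alpha$. The sums of $x_0^2/\lambda^\ell$ for $\ell=0,1,2$ are
$2h(\theta_0)$, $\|B^{1/2}\delta\|^2$ and $\|H^{-1/2}B\delta\|^2$. Taking the
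best variance bound and the best mean bound completes the proof. \qed

\end{document}
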